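\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\mean{\mathrm{mean}}
\def\cost{\mathrm{cost}}
\def\conv{\mathrm{conv}}
\def\dist{\mathrm{dist}}
\def\KL{\mathrm{KL}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newenvironment{proof}{\noindent{\it Proof.} }{\hfill$\Box$\medskip}

\begin{document}

\title{Optimal splits for data of low intrinsic dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random projection trees avoid the optimal two-way split because finding it is NP-hard. We show that under the hypotheses used to analyze their random splits, the optimal split can be found exactly in randomized polynomial time, in any ambient dimension. For data of bounded doubling dimension, with no further hypothesis, it can be found in quasi-polynomial time. Under the randomized exponential time hypothesis, the exponents of both running times are optimal up to a constant factor.
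\end{abstract}

\section{Introduction}

For a data set $S=\{x_1,\ldots,x_n\}\subset\R^D$, the smallest quantization error attainable with $k$ codewords is
$$ Q_k(S)=\min_{\mu_1,\ldots,\mu_k\in\R^D}\ \frac1n\sum_{i=1}^n\min_j\|x_i-\mu_j\|^2 .$$
Finding the minimizers is the $k$-means problem. It can be solved in time $O(n^{kD+1})$ \cite{IKI}, which is of no use when $D$ is large.

Dasgupta and Freund \cite{DF} proved two theorems about the case $k=2$, the basic step of a tree-structured quantizer. The first is that the problem is NP-hard. The second is that a cheap substitute works well on data of low intrinsic dimension. Suppose most of the variance of $S$ lies in $d$ directions, and its squared diameter is at most $c$ times its average squared interpoint distance. Then a median split along a random direction removes an $\Omega(1/cd)$ fraction of the error. These splits are the main ingredient of the {\it random projection tree}, or RP tree.

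The two theorems concern different inputs, since the hard instances are nearly regular simplices. This suggests a question. {\it Is the optimal split still hard to find on the data for which the random split was designed?}

One would expect so. The remaining $D-d$ directions have room for any hard instance, and an exact algorithm cannot ignore them just because their variance is small. Nor does it help to enumerate hyperplane partitions, as there may be $2^n$ of them.

Nevertheless the answer is no. On such data an optimal 2-means clustering can be found in time $n^{O(dc\log 2c)}$. More generally, for fixed $k$, the $k$-means problem takes polynomial time whenever the distances between the optimal centers are at least a constant fraction of the cluster radii. The constant can be arbitrarily small, and no gap between the clusters is assumed. For data of doubling dimension $d$, the same algorithm solves 2-means in time $n^{O(2^d\log n)}$. Both dimension bounds are tight. In particular, under the randomized exponential time hypothesis, 2-means in bounded doubling dimension is neither solvable in polynomial time nor NP-hard.

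The reason is that an optimal clustering creates its own margin. When $a$ points cross from one cluster to another, both means shift in their favor, and this saves an amount quadratic in $a$. So few points can lie near an optimal boundary, which leaves little room to hide a hard instance there. A version of Lloyd's method with decreasing Gaussian noise can exploit this.

\section{Detailed overview}

\subsection{Two notions of intrinsic dimension}

Data sets may contain repeated points, and $n$ counts repetitions. We assume that $S$ has at least $k\ge2$ distinct points, since otherwise $Q_k(S)=0$. Coordinates are rational, and after scaling we take them to be integers. As in \cite{DF}, $\Delta$ is the diameter of $S$ and
$$ \Delta_A^2=\frac1{n^2}\sum_{i,i'}\|x_i-x_{i'}\|^2 ,$$
which is twice the trace of the covariance matrix.

\begin{defn}
$S$ has covariance dimension $(d,\epsilon)$ if the top $d$ eigenvalues of its covariance matrix sum to at least $1-\epsilon$ times the trace. It has doubling dimension $d$ if, for every ball $B\subset\R^D$, the set $S\cap B$ can be covered by $2^d$ balls of half the radius.
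\end{defn}

An RP tree splits a cell by projection exactly when $\Delta^2\le c\Delta_A^2$. The guarantee in \cite{DF} for such a split assumes a local covariance condition at the radius of the cell, and this implies our first condition. Doubling dimension is the other notion for which these trees were originally analyzed \cite{DF2}.

\subsection{Lloyd's method with noise}

A {\it clustering} is a map $\sigma:[n]\to[k]$. Its cost, $\cost(\sigma)$, is the sum of squared distances from the points to the means of their clusters. We write $M(\sigma)\in(\R^D)^k$ for the list of these means.

The algorithm begins by guessing the cluster sizes $n_1,\ldots,n_k$. Given centers $z=(z_1,\ldots,z_k)$, the subroutine {\sc Assign}$(z)$ returns a clustering {\it with these sizes} that minimizes $\sum_i\|x_i-z_{\sigma(i)}\|^2$, with ties broken by a fixed rule. This is a minimum-cost flow problem. A {\it noise vector} is a list $g=(g_1,\ldots,g_k)$ of independent vectors $g_j\sim N(0,I_D/n_j)$.

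Let $\delta_t=2^{-t/2}\sqrt n\,\Delta$, and let $T=O(\log n\Delta)$ be the first index with $\delta_T\le 1/(4n^3)$.

\begin{quote}
{\bf procedure} {\sc NoisyLloyd}$(S,k)$\\
\hspace*{1em} pick $(n_1,\ldots,n_k)$ uniformly from $[n]^k$; give up unless the sum is $n$\\
\hspace*{1em} $z^{0}\leftarrow(x_1,\ldots,x_1)+\delta_0\cdot(\mbox{noise vector})$\\
\hspace*{1em} {\bf for} $t=0,\ldots,T-1$:\\
\hspace*{2.5em} $\sigma_t\leftarrow\mbox{\sc Assign}(z^{t})$\\
\hspace*{2.5em} $z^{t+1}\leftarrow\frac12\big(z^{t}+M(\sigma_t)\big)+\frac12\delta_t\cdot(\mbox{fresh noise vector})$\\
\hspace*{1em} {\bf return} $\sigma_T=\mbox{\sc Assign}(z^{T})$
\end{quote}

One run takes time polynomial in the length of the input, and uses no knowledge of intrinsic dimension. Appendix I explains why finite precision is enough.

\subsection{Main result}

\begin{thm}\label{thm:main}
Fix any optimal $k$-means clustering of $S$. One run of {\sc NoisyLloyd} returns it with probability at least $n^{-O(K)}$, where the implied constant is absolute and $K$ may be any of the following.
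\begin{enumerate}
\item[(a)] $K=k^2(1+r/L)^2$, where $r$ is the largest distance from a point to its center and $L$ is the smallest distance between two centers.
\item[(b)] $K=k^2\Delta^2/\gamma$, where $\gamma=Q_{k-1}(S)-Q_k(S)$.
\item[(c)] $K=dc\log 2c$, if $k=2$, $S$ has covariance dimension $(d,1/2)$, and $\Delta^2\le c\Delta_A^2$.
\item[(d)] $K=k^22^d\log n$, if $S$ has doubling dimension $d$.
\end{enumerate}
\end{thm}

Thus the best of $n^{O(K)}$ independent runs is exactly optimal with high probability. In cases (b)--(d) the bound applies to every optimal clustering, so there are at most $n^{O(K)}$ of them. The constant in the exponent is large, and we make no claim about practical running times.

\subsection{The hardness that remains}

The randomized exponential time hypothesis (ETH) asserts that, for some $\alpha_0>0$, no bounded-error algorithm solves {\sc 3Sat} on $\nu$ variables in time $O(2^{\alpha_0\nu})$. In Appendix II we show that it makes parts (c) and (d) tight for $k=2$.

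\begin{thm}\label{thm:lower}
Assume randomized ETH. There are constants $\alpha,c_0>0$ such that no bounded-error algorithm solves 2-means
\begin{enumerate}
\item[(a)] in time $O(n^{\alpha dc\log c})$ on data with covariance dimension $(d,\epsilon)$ and $\Delta^2\le c\Delta_A^2$, for any fixed integer $d\ge2$ and any fixed $c\ge c_0$, $\epsilon>0$; or
\item[(b)] in time $O(n^{\alpha2^d\log n})$ on data of doubling dimension $d$, for any fixed integer $d\ge3$.
\end{enumerate}
The hard instances have bit length $n^{O(1)}$, with an absolute exponent.
\end{thm}

For $d=3$, the distances in the instances of part (b) are within ten percent of those of a subset of the real line. So even these data need time $n^{\Omega(\log n)}$.

Two features of Theorem~\ref{thm:main}(c) are essential. One is the diameter test. The other is the freedom to choose the sizes of the two pieces, which a median split lacks.

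\begin{thm}\label{thm:np}
Fix $\epsilon>0$. On data of covariance dimension $(1,\epsilon)$, it is NP-hard to find
\begin{enumerate}
\item[(a)] an optimal 2-means clustering;
\item[(b)] a cheapest split into two equal halves, even when $\Delta^2\le4\Delta_A^2$.
\end{enumerate}
\end{thm}

\subsection{Related work}

\subsubsection*{Exact algorithms}

The bound of Inaba, Katoh and Imai \cite{IKI} depends on the ambient dimension, as do the recent subexponential algorithms for unrestricted $k$ \cite{Tan,Bai}. In arbitrary dimension, 2-means can be solved in time $O^*(1.7297^n)$ \cite{FGIPS}. We know of no earlier subexponential exact algorithm for either class of data in Theorem~\ref{thm:main}(c,d). There are approximation schemes for fixed $k$ \cite{KSS} and for doubling metrics \cite{FRS}, but their running times are at least exponential in the inverse accuracy. Conditional lower bounds in terms of $k$ and the ambient dimension appear in \cite{CKSS,KM,Plane}. The last of these uses two heavy locations and many tied prefix--suffix partitions, as our reduction does.

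Verma, Kpotufe and Dasgupta \cite{VKD} analyze a tree that calls an exact 2-means solver on each cell with $\Delta^2\le c\Delta_A^2$. By Theorem~\ref{thm:main}(c), their tree can be built in randomized polynomial time when these cells have bounded covariance dimension.

\subsubsection*{Data that can be clustered well}

Daniely, Linial and Saks \cite{DLS} argue that clustering is hard only on inputs that have no good clustering. Theorem~\ref{thm:main}(b) is a statement of this kind. Earlier exact algorithms in this spirit assume that the optimum survives perturbation of the input \cite{AMM,DVW,FKS}, which requires it to be unique. Our hypotheses allow many optima, as with equally spaced points on a circle. A multiplicative gap between $Q_{k-1}$ and $Q_k$ is known to give an approximation scheme \cite{ABS}.

The effect of moving points on the cluster means is the basis of Hartigan's method. Telgarsky and Vattani \cite{TV} showed that it leaves a gap around the boundaries of a locally optimal clustering. We apply the same calculation to blocks of every size.

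\subsubsection*{Annealing and stochastic localization}

Adding decreasing noise to the centers in Lloyd's method is a heuristic of Zeger, Vaisey and Gersho \cite{ZVG}. Assignment under size constraints by network flow is used in \cite{BBD}. Our update is a discrete form of Eldan's stochastic localization \cite{E}, run with an estimated drift as in \cite{EMS}. Bounding the relative entropy between two such processes by the squared error of the drift is standard in the analysis of diffusion samplers \cite{CCL}. What we add is that a single Lloyd step is an accurate enough drift to reach an exact optimum on worst-case data.

\section{{\sc NoisyLloyd} adapts to intrinsic dimension}

Fix an optimal clustering $\sigma^*$, with clusters $C_j$, sizes $n_j$ and means $\mu=(\mu_1,\ldots,\mu_k)$. Let $L_{jl}=\|\mu_j-\mu_l\|$. No cluster is empty, since otherwise some cluster would contain two distinct points and could profitably be split. Also $L_{jl}>0$ for $j\ne l$, since otherwise merging $C_j$ and $C_l$ would give an optimum with an empty cluster. The algorithm guesses the sizes correctly with probability $n^{-k}$, and we condition on this event.

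\subsection{Proof outline}

The argument has four parts.
\begin{enumerate}
\item[I.] Optimality forces the points to thin out near the boundaries between clusters. We summarize the effect by a number $\kappa$, the {\it aperture} of the clustering.
\item[II.] If $\mu$ is perturbed by noise of level $\delta$, one Lloyd step removes almost all of the noise. The squared error that remains, divided by $\delta^2$ and summed over all levels, is $O(\kappa\log n)$ in expectation.
\item[III.] This sum bounds the relative entropy between a process that is told $\mu$ and the algorithm itself. Hence the algorithm succeeds with probability $n^{-O(\kappa)}$.
\item[IV.] Each hypothesis of Theorem~\ref{thm:main} gives $\kappa=O(K)$.
\end{enumerate}

\subsection{Margins of an optimal clustering}

For $i\in C_j$ and $l\ne j$, define the {\it margin}
$$ m_{il}=\|x_i-\mu_l\|^2-\|x_i-\mu_j\|^2 ,$$
and let $\lambda_{jl}=1/n_j+1/n_l$. We identify a set of indices with the corresponding points.

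\begin{lemma}\label{lem:block}
Let $l\ne j$, and let $A\subset C_j$ have size $1\le a\le n_l$ and mean $\bar x$. Then
$$ \sum_{i\in A}m_{il}\ \ge\ \tfrac12\lambda_{jl}\,a^2\,\|\bar x-\mu_l\|^2 .$$
\end{lemma}
\begin{proof}
Suppose first that $a<n_j$. By the bias-variance decomposition, moving $A$ from $C_j$ to $C_l$ changes the cost by
$$ \frac{an_l}{n_l+a}\|\bar x-\mu_l\|^2-\frac{an_j}{n_j-a}\|\bar x-\mu_j\|^2 .$$
This is nonnegative, so
$$ \|\bar x-\mu_j\|^2\ \le\ \frac{1-a/n_j}{1+a/n_l}\,\|\bar x-\mu_l\|^2 .$$
The last inequality also holds if $a=n_j$, since then $\bar x=\mu_j$. The margin is an affine function of the point, and therefore
$$ \sum_{i\in A}m_{il}=a\left(\|\bar x-\mu_l\|^2-\|\bar x-\mu_j\|^2\right)\ \ge\ \frac{a^2\lambda_{jl}}{1+a/n_l}\|\bar x-\mu_l\|^2 .$$
The denominator is at most 2.
\end{proof}

\begin{cor}\label{cor:single}
Let $l\ne j$. The convex hull of $C_j$ is at distance at least $L_{jl}/2$ from $\mu_l$. For each $i\in C_j$,
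$$ m_{il}\ge\tfrac12\lambda_{jl}\|x_i-\mu_l\|^2>0\qquad\mbox{and}\qquad\|x_i-\mu_l\|\le nL_{jl}.$$
\end{cor}
\begin{proof}
Take $a=1$ in Lemma~\ref{lem:block}. The margins are nonnegative, so $C_j$ lies in the halfspace of points at least as close to $\mu_j$ as to $\mu_l$. This gives the first claim, and with it the strict inequality. For the last claim, use $m_{il}\le2L_{jl}\|x_i-\mu_l\|$ and $\lambda_{jl}\ge4/n$.
\end{proof}

Lemma~\ref{lem:block} is strongest for points that lie in roughly the same direction from $\mu_l$. This motivates a definition.

\begin{defn}
The aperture of a nonempty group $G\subset C_j$, seen from $\mu_l$, is
$$ \kappa_l(G)=\frac{\max_{i\in G}\|x_i-\mu_l\|^2}{\dist(\mu_l,\conv\,G)^2}.$$
Let $\kappa_{jl}$ be the minimum of $\sum_G\kappa_l(G)$ over partitions of $C_j$ into groups. The aperture of the clustering is $\kappa=\sum_{j\ne l}\kappa_{jl}$, the sum being over ordered pairs.
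\end{defn}

Every group has aperture at least 1, with equality for a single point. So $k\le\kappa\le kn$.

\subsection{One step from noisy centers}

We measure lists of centers in the norm $\|z\|_*^2=\sum_jn_j\|z_j\|^2$. With respect to this norm a noise vector $g$ is a standard Gaussian. For $i\in C_j$ and $l\ne j$, put
$$ \xi_{il}=g_l\cdot(x_i-\mu_l)-g_j\cdot(x_i-\mu_j).$$
This is a centered Gaussian. Since $\|x_i-\mu_j\|\le\|x_i-\mu_l\|$, Corollary~\ref{cor:single} gives
\begin{equation}\label{eq:var}
\E\,\xi_{il}^2\ \le\ \lambda_{jl}\|x_i-\mu_l\|^2\ \le\ 2m_{il}.
\end{equation}

\begin{lemma}\label{lem:step}
Let $\sigma=\mbox{\sc Assign}(\mu+\delta g)$, and let $I$ be the set of pairs $(i,l)$ with $\sigma(i)=l\ne\sigma^*(i)$. Then
$$ \|M(\sigma)-\mu\|_*^2\ \le\ \sum_Im_{il}\ \le\ 2\delta\sum_I\xi_{il}.$$
Consequently $\|M(\sigma)-\mu\|_*^2\le\sum_I(4\delta\xi_{il}-m_{il})$.
\end{lemma}
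\begin{proof}
By the bias-variance decomposition,
$$ \sum_Im_{il}=\sum_i\|x_i-\mu_{\sigma(i)}\|^2-\cost(\sigma^*)=\|M(\sigma)-\mu\|_*^2+\cost(\sigma)-\cost(\sigma^*).$$
Optimality of $\sigma^*$ gives the first inequality. For the second, let $z=\mu+\delta g$. The definition of {\sc Assign} gives $\sum_i\|x_i-z_{\sigma(i)}\|^2\le\sum_i\|x_i-z_{\sigma^*(i)}\|^2$. Expand each term as
$$ \|x_i-z_l\|^2=\|x_i-\mu_l\|^2-2\delta\,g_l\cdot(x_i-\mu_l)+\delta^2\|g_l\|^2 .$$
The terms in $\delta^2$ cancel because $\sigma$ and $\sigma^*$ have the same cluster sizes, and what is left is the second inequality. Finally, $\sum_Im_{il}=2\sum_Im_{il}-\sum_Im_{il}\le\sum_I(4\delta\xi_{il}-m_{il})$.
\end{proof}

The terms $\|g_l\|^2$ are the only ones that grow with $D$. Their cancellation is the reason for fixing the cluster sizes.

\begin{lemma}\label{lem:sum}
Let $\sigma_t=\mbox{\sc Assign}(\mu+\delta_tg)$. Then
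$$ \sum_{t=0}^{T}\delta_t^{-2}\,\E\|M(\sigma_t)-\mu\|_*^2\ \le\ 660\,\kappa\ln2n .$$
\end{lemma}
\begin{proof}
For each ordered pair $(j,l)$, fix a partition of $C_j$ that attains $\kappa_{jl}$. Split the last sum in Lemma~\ref{lem:step} according to the pair and the group. We bound the contribution of one group $G$.

Let $R=\max_{i\in G}\|x_i-\mu_l\|$ and $\rho=\dist(\mu_l,\conv\,G)$. Set $s^2=\lambda_{jl}R^2$ and $\beta=\lambda_{jl}\rho^2/2$, so that $s^2/\beta=2\kappa_l(G)$. Sort $G$ by increasing margin, and write $m_{(a)}$ and $\xi_{(a)}$ for the quantities belonging to the $a$th point. This order does not depend on $g$. If $a\le n_l$, then Lemma~\ref{lem:block} applied to the first $a$ points gives $a\,m_{(a)}\ge\beta a^2$. So for all $a$,
$$ m_{(a)}\ \ge\ \beta\min(a,n_l).$$
The clustering $\sigma_t$ sends at most $n_l$ points to cluster $l$. Writing $\xi_{\max}=\max_a|\xi_{(a)}|$, the contribution of $G$ at time $t$ is therefore at most
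\begin{equation}\label{eq:group}
\sum_{a\le\min(n_l,|G|)}\big(4\delta_t\xi_{(a)}-\beta a\big)_+\ +\ n_l\big(4\delta_t\xi_{\max}-\beta n_l\big)_+ .
\end{equation}
For any real $\xi\ne0$ and any $m>0$, summing a geometric series gives
$$ \sum_t\delta_t^{-2}(4\delta_t\xi-m)_+\ \le\sum_{t:\ \delta_t>m/(4|\xi|)}\frac{4|\xi|}{\delta_t}\ \le\ \frac{16}{1-2^{-1/2}}\cdot\frac{\xi^2}{m}\ \le\ \frac{55\,\xi^2}{m}.$$
By (\ref{eq:var}), $\E\,\xi_{(a)}^2\le s^2$. Hence $\E\exp(\xi_{(a)}^2/4s^2)\le\sqrt2$, and Jensen's inequality gives $\E\,\xi_{\max}^2\le4s^2\ln2n$. Now divide (\ref{eq:group}) by $\delta_t^2$, sum over $t$, and take expectations. The result is at most
$$ \frac{55s^2}{\beta}\Big(\sum_{a\le n}\frac1a+4\ln2n\Big)\ \le\ \frac{330s^2}{\beta}\ln2n\ =\ 660\,\kappa_l(G)\ln2n .$$
Summing over the groups and pairs completes the proof.
\end{proof}

At the lowest noise level, one step recovers $\sigma^*$ itself.

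\begin{lemma}\label{lem:last}
With probability at least $1/2$, $\mbox{\sc Assign}(\mu+\delta_Tg)=\sigma^*$.
\end{lemma}
\begin{proof}
If this fails, then by Lemma~\ref{lem:step} some pair has $2\delta_T\xi_{il}\ge m_{il}$. For a given pair, Chebyshev's inequality and (\ref{eq:var}) bound the probability of this by $8\delta_T^2/m_{il}$. Now $n_j^2n_l^2m_{il}$ is a positive integer, so $m_{il}\ge n^{-4}$. There are at most $n^2$ pairs, and $8\delta_T^2n^6\le1/2$.
\end{proof}

\subsection{Comparison with a guided process}

\begin{thm}\label{thm:aperture}
{\sc NoisyLloyd} returns $\sigma^*$ with probability at least $\frac1{4e}\,n^{-k}(2n)^{-660\kappa}=n^{-O(\kappa)}$.
\end{thm}
\begin{proof}
Let $P$ be the law of $(z^0,\ldots,z^T)$ in the algorithm, given the correct sizes. Let $P^*$ be the law of the {\it guided} process
$$ z^0=\mu+\delta_0g^0,\qquad z^{t+1}=\tfrac12(z^t+\mu)+\tfrac12\delta_tg^{t+1},$$
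where the $g^t$ are independent noise vectors. Under either law, let $\sigma_t=\mbox{\sc Assign}(z^t)$. Since $\delta_t^2/4+\delta_t^2/4=\delta_{t+1}^2$, induction shows that under $P^*$ each $z^t$ is distributed as $\mu+\delta_tg$.

Two Gaussians with covariance $s^2I$ whose means are at distance $h$ have relative entropy $h^2/2s^2$. The initial means differ by at most $\sqrt n\,\Delta=\delta_0$ in the norm $\|\cdot\|_*$. Given $z^t$, the two conditional means of $z^{t+1}$ differ by $\frac12(M(\sigma_t)-\mu)$. The chain rule and Lemma~\ref{lem:sum} give
$$ \KL(P^*\|P)\ \le\ \frac12+\sum_{t<T}\frac{\E_{P^*}\|M(\sigma_t)-\mu\|_*^2}{2\delta_t^2}\ \le\ \frac12+330\,\kappa\ln2n .$$
Let $p$ and $p^*$ be the probabilities of the event $\sigma_T=\sigma^*$ under $P$ and $P^*$. By Lemma~\ref{lem:last}, $p^*\ge1/2$. By the data processing inequality,
$$ \KL(P^*\|P)\ \ge\ p^*\ln\frac{p^*}{p}+(1-p^*)\ln\frac{1-p^*}{1-p}\ \ge\ \frac12\ln\frac1p-\ln2 .$$
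Thus $p\ge\frac1{4e}(2n)^{-660\kappa}$. Guessing the sizes costs a further factor $n^{-k}$, and $k\le\kappa$.
\end{proof}

\subsection{Bounding the aperture}

Intrinsic dimension enters only at this stage. For covariance dimension we need to know that some split has substantial gain. The next lemma, proved in Appendix I, is a version of the main estimate of \cite{DF}. It has a better dependence on $c$ because the split need not be at the median.

\begin{lemma}\label{lem:gain}
If $S$ has covariance dimension $(d,1/2)$ and $\Delta^2\le c\Delta_A^2$, then
$$ Q_1(S)-Q_2(S)\ \ge\ \frac{\Delta_A^2}{344\,d\ln8c}.$$
\end{lemma}

\begin{lemma}\label{lem:doubling}
If $S$ has doubling dimension $d$, then $\kappa_{jl}\le6\cdot2^d(1+\log_{3/2}2n)$ for all $j\ne l$.
\end{lemma}
\begin{proof}
By Corollary~\ref{cor:single}, the distances from $\mu_l$ to points of $C_j$ lie between $L_{jl}/2$ and $nL_{jl}$. So $C_j$ is covered by at most $1+\log_{3/2}2n$ shells of the form $R\le\|x-\mu_l\|<3R/2$. The points in one shell can be divided into at most $2^d$ groups, each inside a ball of radius $3R/4$. Any point in the convex hull of a group $G$ equals $\E X$ for some random element $X$ of $G$, and
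$$ \|\E X-\mu_l\|^2=\E\|X-\mu_l\|^2-\E\|X-\E X\|^2\ \ge\ R^2-\tfrac9{16}R^2 .$$
Hence $\kappa_l(G)\le(9/4)/(7/16)<6$.
\end{proof}

\noindent{\it Proof of Theorem~\ref{thm:main}.}
By Theorem~\ref{thm:aperture}, it suffices to show $\kappa=O(K)$. Treat $C_j$ as a single group. Corollary~\ref{cor:single} gives
$$ \kappa_{jl}\ \le\ \frac{4\min(L_{jl}+r,\ \Delta)^2}{L_{jl}^2},$$
which proves (a). Merging $C_j$ and $C_l$ raises the cost by $\frac{n_jn_l}{n_j+n_l}L_{jl}^2\le nL_{jl}^2/4$. So $L_{jl}^2\ge4\gamma$ and $\kappa_{jl}\le\Delta^2/\gamma$, which proves (b). Part (c) follows from (b) and Lemma~\ref{lem:gain}, and part (d) from Lemma~\ref{lem:doubling}.\hfill$\Box$

\section{Appendix I: Remaining proofs for the algorithm}

\subsection{Proof of Lemma~\ref{lem:gain}}

Translate $S$ to have mean zero and let $X$ be uniform on $S$. Consider a split into a set $A$ of probability $0<p<1$ and its complement. Let $\chi$ be $1$ on $A$ and $-1$ elsewhere. By the bias-variance decomposition, the {\it gain} of the split, that is, the amount by which it lowers the quantization error, is
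\begin{equation}\label{eq:gain}
\frac{\|\E[X{\bf 1}_A]\|^2}{p(1-p)}\ =\ \frac{\|\E[\chi X]\|^2}{1-(\E\chi)^2}.
\end{equation}
No gain exceeds $\gamma=Q_1(S)-Q_2(S)$. For a unit vector $u$ and $s>0$, the set $A=\{u\cdot X>s\}$ is either empty or has gain at least $ps^2$. Applying this to $\pm u$ gives $\P[|u\cdot X|>s]\le2\gamma/s^2$.

Let $Y$ be the projection of $X$ onto the span of the top $d$ eigenvectors, and choose $u$ uniformly from the unit sphere of that subspace. For fixed $y\ne0$ in the subspace, $\E(u\cdot y)^2=\|y\|^2/d$ and $\E(u\cdot y)^4\le3\|y\|^4/d^2$. By the Paley--Zygmund inequality, $|u\cdot y|>\|y\|/(2\sqrt d)$ with probability at least $3/16$. So for every $t>0$,
$$ \P[\|Y\|>t]\ \le\ \frac{16}3\,\P\Big[|u\cdot X|>\frac t{2\sqrt d}\Big]\ \le\ \frac{43\,d\gamma}{t^2}.$$
We have $\|Y\|\le\Delta$, and the covariance condition gives $\E\|Y\|^2\ge\Delta_A^2/4$. With $t_0^2=\Delta_A^2/8$,
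$$ \frac{\Delta_A^2}4\ \le\ t_0^2+\int_{t_0}^{\Delta}2t\,\P[\|Y\|>t]\,dt\ \le\ \frac{\Delta_A^2}8+43\,d\gamma\ln8c ,$$
and the lemma follows.

\subsection{Finite precision}

For fixed cluster sizes, the objective of {\sc Assign}$(z)$ is a function of $z$ alone minus $2\sum_jn_jz_j\cdot M(\sigma)_j$. Take two clusterings with different lists of means. Given the past, the difference between their objectives at $z^t$ is a Gaussian of standard deviation at least $n^{-O(1)}$. There are at most $k^{2n}$ such pairs at each step. So computing the $z^t$ to $b$ bits after the binary point changes the sequence $M(\sigma_0),\ldots,M(\sigma_T)$ with probability at most $2^{b_0-b}$, where $b_0$ is polynomial in the input length. Since $\kappa\le kn$, a polynomial value of $b$ makes this less than half the bound of Theorem~\ref{thm:aperture}.

Finally, $M(\sigma_T)=\mu$ implies $\sigma_T=\sigma^*$. Indeed $\cost(\sigma)=\sum_i\|x_i\|^2-\|M(\sigma)\|_*^2$, so the first identity in the proof of Lemma~\ref{lem:step} gives $\sum_Im_{il}=0$, and all margins are positive.

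\section{Appendix II: Hardness in low intrinsic dimension}

All our reductions start from the following problem.
\begin{quote}
{\sc Max-Cut}

{\it Input:} A simple graph $(V,E)$ with $\nu$ vertices.

{\it Output:} A labeling $\tau\in\{\pm1\}^V$ that maximizes $\mathrm{cut}(\tau)$, the number of edges whose ends have different labels.
\end{quote}
It is NP-hard by a reduction of linear size from {\sc 3Sat} (see \cite{Pap}; parallel edges are removed by replacing each edge with a path of length three). By the sparsification lemma \cite{IPZ}, randomized ETH therefore gives a constant $\alpha_1>0$ such that {\sc Max-Cut} has no bounded-error algorithm running in time $O(2^{\alpha_1\nu})$.

Orient the edges arbitrarily, and let $I_v\in\{0,\pm1\}^E$ be the signed incidence vector of vertex $v$. Then
\begin{equation}\label{eq:cut}
\Big\|\sum_v\tau_vI_v\Big\|^2=4\,\mathrm{cut}(\tau).
\end{equation}
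Our instances consist of {\it heavy} points, which hold the two centers near $\pm e_0$ for a coordinate vector $e_0$, and {\it light} points, which lie near the boundary and encode the graph.

\subsection{The heavy points}

Let $W$ be a finite multiset orthogonal to $e_0$, with mean zero, and let $w$ be uniform on $W$. We use two choices. The first is $W=\{0\}$. The second, $W_{d,J}\subset\R^{d-1}$, is defined for $d\ge2$ and $J\ge1$, and has large variance but no good split. Put $\omega=\lceil\sqrt{d-1}\,\rceil$. For each coordinate vector $e$ of $\R^{d-1}$ and each $1\le t\le J$, the vector $w$ takes each of the values $\pm(2^t\omega/10)e$ with probability $4^{-t}/(2(d-1))$. Otherwise $w=0$. Then
\begin{equation}\label{eq:W}
\E\|w\|^2=\omega^2J/100\ \ge\ dJ/200,\qquad\|w\|^2\le4^Jd/25 .
\end{equation}

\begin{lemma}\label{lem:heavy}
For either choice of $W$, the only optimal two-way split of $H=(e_0+W)\cup(-e_0+W)$ is the split by the sign of the $e_0$ coordinate.
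\end{lemma}
\begin{proof}
A uniform point of $H$ is $X=\zeta e_0+w$, where $\zeta$ is a random sign independent of $w$. We first claim that for every event $A$,
\begin{equation}\label{eq:small}
\|\E[w{\bf 1}_A]\|^2\le\P[A]/4 .
\end{equation}
Only $W_{d,J}$ needs an argument. Summing a geometric series and using $\omega^2\le4(d-1)$, each coordinate satisfies $\P[|w_i|>s]\le1/(16s^2)$. With $p_i=\P[A,\ w_i\ne0]$, it follows that
$$ \E[|w_i|{\bf 1}_A]\le\int_0^\infty\min\Big(p_i,\frac1{16s^2}\Big)ds=\frac{\sqrt{p_i}}2 .$$
At most one coordinate of $w$ is nonzero, so $\sum_ip_i\le\P[A]$. This proves (\ref{eq:small}).

By (\ref{eq:gain}), the split $\chi=\zeta$ has gain 1. Take any other split $\chi$ into nonempty parts, and let $\pi=\P[\chi\ne\zeta]$. Negating $\chi$ if necessary, we have $0<\pi\le1/2$. Write $\chi=\zeta+2{\bf 1}_{A}-2{\bf 1}_{A'}$, where $A,A'$ are disjoint and have total probability $\pi$. Then $\E[\chi\zeta]=1-2\pi$ and $|\E\chi|\le2\pi$, and (\ref{eq:small}) gives $\|\E[\chi w]\|^2\le2\pi$. If $\pi<1/4$, the gain is at most
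$$ \frac{(1-2\pi)^2+2\pi}{1-4\pi^2}<1 .$$
If $\pi\ge1/4$, the $e_0$ coordinate contributes at most $(1-2\pi)/(1+2\pi)\le1/3$ to the gain. The other coordinates contribute at most $1/2$, by (\ref{eq:small}) applied to the smaller part. Again the gain is below 1.
\end{proof}

\subsection{The light points}

The construction has positive integer parameters $m$ and $R_1,\ldots,R_m$. Add isolated vertices so that $\nu=mb$ for an integer $b$, and divide $V$ into $m$ blocks of size $b$. Set
$$ q=2^b,\qquad\eta=\frac1{100\,mq\nu},\qquad B=mq\nu\max_jR_j .$$
Let $F_j(0),\ldots,F_j(q-1)$ list the sums $\sum_v\tau_vI_v$ over block $j$, one for each labeling of that block. Each has norm at most $2\nu$.

There is one light point for each pair $a=(j,i)$ with $1\le j\le m$ and $1\le i<q$. Take new coordinate vectors $e_1,\ldots,e_m$ and $e_{jl}$ for $j<l$. These vectors, $e_0$, the span of $W$, and $\R^E$ are all mutually orthogonal. Define
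$$ f_a=F_j(i)-F_j(i-1),\qquad r_a=R_j+\frac iq,\qquad u_j=\sum_{l>j}e_{jl}-\sum_{l<j}e_{lj},\qquad z_a=r_ae_j+u_j+\eta f_a .$$
We have $\|u_j\|^2=m-1$, and $u_j\cdot u_l=-1$ for $j\ne l$. So for $a=(j,i)$ and $a'=(j',i')$,
$$ \Gamma_{aa'}:=z_a\cdot z_{a'}+1=\eta^2f_a\cdot f_{a'}+{\bf 1}(j=j')\,(r_ar_{a'}+m).$$
For a $0$--$1$ vector $s$ indexed by the light points, put
\begin{align*}
\Psi(s)&=s^T\Gamma s+({\bf 1}-s)^T\Gamma({\bf 1}-s),\\
\Phi(s)&=\eta^2\Big\|\sum_jF_j(0)+\sum_as_af_a\Big\|^2-2\sum_j\sum_{i'<i}(r_{ji}r_{ji'}+m)\,s_{ji}(1-s_{ji'}).
\end{align*}
For $a\ne a'$, the coefficient of $s_as_{a'}$ is $4\Gamma_{aa'}$ in both $\Psi$ and $2\Phi$. Since $s_a^2=s_a$, there is a rational vector $h$, with entries of magnitude $B^{O(1)}$, such that
\begin{equation}\label{eq:h}
2\Phi(s)=\Psi(s)+4\,h\cdot s+\mbox{constant}.
\end{equation}

Let $N$ be a multiple of $|W|$. The data set $S$ consists of $N/|W|$ copies of $H$, together with the light points
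$$ y_a=z_a+\frac{h_a}N\,e_0 .$$

\begin{lemma}\label{lem:reduction}
There are an absolute constant $C$ and a constant $C_W\ge1$ depending only on $W$ such that, if $N\ge C_WB^C$, a maximum cut can be read off from any optimal 2-means clustering of $S$.
\end{lemma}
\begin{proof}
Margins are strictly positive by Corollary~\ref{cor:single}, so an optimal clustering keeps identical points together. Suppose it does not split the heavy points by sign. By Lemma~\ref{lem:heavy}, its cost on those points alone then exceeds that of the sign split by at least $\theta N$, where $\theta>0$ depends only on $W$. But adding the light points to the sign split costs only $B^{O(1)}$. For $N$ as in the lemma this is a contradiction, so the heavy points are split by sign.

Let $A_+$ and $A_-$ be the light points that join $e_0+W$ and $-e_0+W$, and let $s$ be the indicator vector of $A_+$. The heavy points on each side number $N$ and have mean $\pm e_0$. Up to an additive constant, the cost is therefore
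$$ \sum_\pm\Bigg(\sum_{a\in A_\pm}\|y_a\mp e_0\|^2-\frac{\big\|\sum_{a\in A_\pm}(y_a\mp e_0)\big\|^2}{N+|A_\pm|}\Bigg).$$
The first terms add up to a constant minus $4\,h\cdot s/N$. In the fractions, replacing $y_a$ by $z_a$ and $N+|A_\pm|$ by $N$ causes an error of at most $B^{O(1)}/N^2$, and turns their sum into $\Psi(s)/N$. By (\ref{eq:h}),
\begin{equation}\label{eq:cost}
N\cdot\cost=\mbox{constant}-2\Phi(s)\pm B^{O(1)}/N .
\end{equation}

Call $s$ {\it sorted} if, in every block, all its ones precede all its zeros. For sorted $s$, the second term of $\Phi$ vanishes. If block $j$ has $i_j$ ones, the sum in the first term telescopes to $\sum_jF_j(i_j)$. By (\ref{eq:cut}), $\Phi(s)=4\eta^2\mathrm{cut}(\tau)$ for the corresponding labeling $\tau$, and every labeling arises in this way. If $s$ is not sorted, then $\Phi(s)\le\eta^2(4mq\nu)^2-2<-1$.

So the maximizers of $\Phi$ correspond to the maximum cuts, and every other $s$ falls short by at least $4\eta^2$. For $C$ large enough, the error in (\ref{eq:cost}) is less than $\eta^2$.
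\end{proof}

In what follows we enlarge $C$, and $C_W$ as a function of $\epsilon$, so that also
$$ |h_a|/N\le1/(100q),\qquad N\ge4m^2q/\epsilon ,$$
where we may assume $\epsilon<1$. We take the least admissible $N$. For fixed $W$ and $\epsilon$, this gives $n=O(B^C)$. The instance can be built in time $n^{O(1)}$, and after clearing denominators its coordinates are integers of magnitude $n^{O(1)}$.

\subsection{Covariance dimension}

Take all $R_j=1$ and $m\ge5$, so that $\|y_a\|^2\le m+5\le2m$. At least half the points are heavy, and so
\begin{equation}\label{eq:DA}
\Delta_A^2(S)\ \ge\ \tfrac14\Delta_A^2(H)\ =\ \tfrac12\big(1+\E\|w\|^2\big).
\end{equation}
In particular, the covariance matrix has trace at least $1/4$. There are fewer than $mq$ light points, so the total variance orthogonal to the span of $H$ is at most $mq\cdot2m/(2N)\le\epsilon/4$. Thus $S$ has covariance dimension $(1,\epsilon)$ if $W=\{0\}$, and $(d,\epsilon)$ if $W=W_{d,J}$.

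\medskip\noindent{\it Proof of Theorem~\ref{thm:np}(a).}
Take $W=\{0\}$, $m=\nu$ and $b=1$. Then $B=2\nu^2$, and the reduction takes polynomial time.\hfill$\Box$

\medskip\noindent{\it Proof of Theorem~\ref{thm:lower}(a).}
Let $J$ be the largest integer with $3200\cdot4^J\le c$; it is positive if $c_0\ge12800$. Take $W=W_{d,J}$ and $m=dJ4^J$, so that $m=\Theta(dc\log c)$. By (\ref{eq:W}), all points have squared norm at most $2m$, and hence $\Delta^2\le8m$. By (\ref{eq:W}) and (\ref{eq:DA}), $\Delta_A^2\ge dJ/400$. Therefore $\Delta^2\le c\Delta_A^2$.

Here $m$ is fixed, so $n\le2^{C\nu/m}\,\mathrm{poly}(\nu)$. An algorithm running in time $O(n^{\alpha dc\log c})$ would solve {\sc Max-Cut} in time $2^{O(\alpha+1/m)\nu}\,\mathrm{poly}(\nu)$, including the time to build the instance. The constant in the exponent is absolute. For small $\alpha$ and large $c_0$, this contradicts randomized ETH.\hfill$\Box$

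\subsection{Doubling dimension}

\noindent{\it Proof of Theorem~\ref{thm:lower}(b).}
Let $p=2^{d-3}$. Pad the graph so that $\nu=pb^2$, which at most doubles $\nu$ once the graph is large. Take $W=\{0\}$, $m=pb$, and $R_j=m\cdot100^{\lceil j/p\rceil}$.

Consider the set $S'$ formed by $\pm e_0$ and the blocks whose index $j$ lies in one residue class modulo $p$. Map it to the real line by $\pm e_0\mapsto\pm1$ and $y_a\mapsto r_a$. We claim that every distance in $S'$ is between $0.9$ and $1.1$ times the distance between the images.
\begin{itemize}
\item For two points of block $j$, the vector $y_a-y_{a'}$ differs from $(r_a-r_{a'})e_j$ by at most $8\eta\nu+2/(100q)\le1/(10q)$, while $|r_a-r_{a'}|\ge1/q$.
\item A point of block $j$ and its image both have norm in $[R_j,1.03R_j]$. A point of an earlier block of $S'$, or $\pm e_0$, has norm at most $0.011R_j$, and so does its image. For such a pair, both distances lie in $[0.989R_j,1.041R_j]$.
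\item The distance between $e_0$ and $-e_0$ is unchanged.
\end{itemize}
It follows that the part of $S'$ in a ball of radius $\rho$ maps into an interval of length $2\rho/0.9$. Cut this interval into eight equal pieces. The preimage of each has diameter less than $\rho/2$. Since $S$ is the union of $p$ such sets $S'$, its intersection with any ball is covered by $8p=2^d$ balls of half the radius.

For fixed $d$ and large $b$, we have $n\le2^{C'b}$ with $C'$ absolute. An algorithm running in time $O(n^{\alpha2^d\log n})$ would therefore solve {\sc Max-Cut} in time $2^{O(b)}+2^{O(\alpha pb^2)}=2^{O(\alpha\nu)}$. For small $\alpha$, this contradicts randomized ETH.\hfill$\Box$

\subsection{Equal halves}

Lemma~\ref{lem:block} compares the optimum with clusterings of other sizes. When those are forbidden, a hard instance can be placed directly on the boundary.

\medskip\noindent{\it Proof of Theorem~\ref{thm:np}(b).}
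Assume $\epsilon<1$. Take $N=\lceil\nu/\epsilon\rceil$ copies of each of $\pm e_0$, and the two points $\pm I_v/\nu$ for each vertex $v$. This set has mean zero, diameter 2, $\Delta_A^2\ge1$, and covariance dimension $(1,\epsilon)$. By (\ref{eq:gain}), a split $\chi$ into equal halves has gain $\|\sum_i\chi_ix_i\|^2/n^2$. Now
$$ \sum_i\chi_ix_i=t\,e_0+\frac2\nu\sum_v\tau_vI_v\qquad\mbox{for some $|t|\le2N$ and $\tau\in[-1,1]^V$}.$$
By convexity and (\ref{eq:cut}), its squared norm is at most $4N^2+16\,\mathrm{cut}(\tau^*)/\nu^2$, where $\tau^*$ is a maximum cut. Equality holds for the split that puts the copies of $e_0$ and the points $\tau^*_vI_v/\nu$ on one side and their negatives on the other. This split has equal halves. So the optimal cost determines the size of the maximum cut, which is NP-hard to compute.\hfill$\Box$

\end{document}
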